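# Saturation of Regression via Sklar's Theorem: Exact Minimax Rates for Copula-Based Mean and Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schärer and Trutschnig showed that regression functions can be estimated consistently by plugging empirical marginals into an estimated copula kernel. We determine how accurate this approach can be, whichever rank-based copula estimator is used. Suppose that the marginals are continuous, that the response is bounded, and that the mean or a fixed expectile regression function is $\beta$-Hölder in the $d$ uniformized covariates. Nothing else is assumed about the copula. We prove that the minimax integrated absolute error among all such plug-in estimators has exact order $n^{-\min\{\beta/(2\beta+d),\,1/3\}}$. The only exception is mean regression on one covariate, where $1/3$ is replaced by $2/5$. The barriers $n^{-1/3}$ and $n^{-2/5}$ persist when the regression function is known to be a quadratic polynomial, the true marginals are plugged in, and the copula has a continuous Markov kernel. Moreover, one plug-in estimator can attain Stone's rate $n^{-\beta/(2\beta+d)}$ for all $\beta\le\bar\beta$ if, and only if, $\bar\beta\le d$.

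*2020 MSC:* 62G05, 62G08, 62G20, 62H05

## 1 Introduction

Smoothness is what makes nonparametric regression accurate. A $\beta$-Hölder regression function of $d$ covariates can be estimated at the rate $n^{-\beta/(2\beta+d)}$ (Stone, 1982), however irregular the conditional distributions are in other respects. The rate approaches $n^{-1/2}$ as $\beta$ grows.

Sklar's theorem suggests an indirect route. One estimates the conditional distributions of the copula from the ranks, inserts estimates of the marginals, and reads off the mean or an expectile (Newey and Powell, 1987). Noh et al. (2013) did this with parametric copulas, and Dette et al. (2014) showed how badly a misspecified family can fail. Schärer and Trutschnig (2026), extending Kaiser and Trutschnig (2025), avoided misspecification by using empirical checkerboard and Bernstein approximations. They proved strong consistency for bivariate copulas with a continuous Markov kernel, with an additional integrability condition for means and expectiles. Lacking rates of convergence, they compared their estimators with direct methods by simulation.

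Ansari and Wiesel (2026) have since obtained the upper bound $n^{-1/3}$ for the checkerboard estimator of a Lipschitz kernel. Minimax results for distributional regression are due, among others, to Pic et al. (2022), Dombry et al. (2023) and Kunkel et al. (2026). These works concern the conditional distribution as a whole. They leave open whether a good enough copula estimator would make the indirect route as accurate as direct regression.

We answer this question for bounded responses, continuous marginals and integrated absolute error, with smoothness measured in the uniformized covariates. The table shows, for the best possible copula estimator, the largest smoothness at which Stone's rate is attained and the rate beyond that point.

| Target | Stone's rate for known $\beta$ | Rate beyond | Stone's rate adaptively on $(0,\bar\beta]$ |
|---|---|---|---|
| mean, $d=1$ | $\beta\le2$ | $n^{-2/5}$ | $\bar\beta\le1$ |
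| mean, $d\ge2$ | $\beta\le d$ | $n^{-1/3}$ | $\bar\beta\le d$ |
| other expectiles, all $d$ | $\beta\le d$ | $n^{-1/3}$ | $\bar\beta\le d$ |

The obstruction is the separation itself. A copula estimator does not see the marginal of the response, so one estimated kernel must serve every increasing transformation of the response. Since the kernel is non-negative, accuracy for a few polynomial regression functions forces it to be local. Locality then produces variance for some other transformation, even one whose regression function is zero.

The first step of this argument uses the test functions $1,w,w^2$ of Korovkin (1960). The corresponding saturation of smoothers with non-negative weights is classical; see Hall et al. (1999) for such estimators of conditional distributions. To our knowledge, the lower bounds for arbitrary nonlinear copula estimators and the matching rates are new. Our adaptive upper bound uses a variant of defensive forecasting with expert evaluators (Chernov and Vovk, 2009) and the multiplicative update of Cesa-Bianchi et al. (2007). Related guarantees for many losses at once are studied as omniprediction (Gopalan et al., 2024; Liu et al., 2026).

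Section 2 introduces the estimators and the classes of distributions. Section 3 proves the lower bounds, and Section 4 constructs an adaptive estimator. Section 5 analyses checkerboard and Bernstein estimators and derives the exact rates.

## 2 Notation and Preliminaries

Write $\mathbb I=[0,1]$, let $\lambda$ be Lebesgue measure, and let $I^N_k=(\frac{k-1}N,\frac kN]$, with $0$ added to $I_1^N$. We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a vector $(X,Y)\in\mathbb R^d\times\mathbb R$ with distribution function $H$ and continuous marginals $F_1,\dots,F_d,G$. Put
$$F(x)=(F_1(x_1),\dots,F_d(x_d)),\qquad U=F(X),\qquad V=G(Y).$$
The empirical versions of $F$ and $G$ are $F_n$ and $G_n$, and $G^{-1}$ is the left-continuous quantile function.

The Markov kernels of $H$ and of its copula $A$ are linked by
$$K_H(x,(-\infty,y])=K_A(F(x),[0,G(y)]).$$
We say that $A$ has a continuous Markov kernel if some version of $(u,v)\mapsto K_A(u,[0,v])$ is continuous. For a measure or kernel $p$, we write $p\psi$ for the integral of $\psi$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the parameters $\alpha,\beta,L$ below.

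### 2.1 Expectiles and smoothness classes

For $\alpha\in(0,1)$ let $\rho_\alpha(t)=\alpha t_+-(1-\alpha)t_-$ and $\underline\alpha=\min\{\alpha,1-\alpha\}$. The $\alpha$-expectile $e_\alpha(p)$ of a distribution $p$ is the zero of $t\mapsto\int\rho_\alpha(y-t)\,dp(y)$. In particular, $e_{1/2}$ is the mean. The slopes of $\rho_\alpha$ lie in $[\underline\alpha,1]$, so
$$\underline\alpha\,(e_\alpha(p)-t)_\pm\le\Big(\int\rho_\alpha(y-t)\,dp(y)\Big)_\pm\le(e_\alpha(p)-t)_\pm. \tag{2.1}$$

Let $\beta=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$. The class $\mathcal H_L^\beta$ consists of the functions on $\mathbb I^d$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $\gamma$-Hölder with constant $L$ in the maximum norm. The class $\mathcal Q_L^r$ consists of the polynomials of degree at most $r$ with coefficients in $[-L,L]$. Note that $\mathcal Q^2_{cL}\subset\mathcal H_L^\beta$.

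For a function class $\mathcal F$, let $\mathcal P_\alpha(\mathcal F)$ contain all distributions with continuous marginals such that $|Y|\le1$ and
$$e_\alpha(K_H(X,\cdot))=f(U)\quad\text{almost surely, for some }f\in\mathcal F.$$
Let $\mathcal P^0_\alpha(\mathcal F)$ be the subclass in which $X$ is uniform on $\mathbb I^d$ and the copula has a continuous Markov kernel. On this subclass, $f$ is the regression function in the usual sense. The risk of an estimated kernel $\hat K$ over a class $\mathcal P$ is
$$R_\alpha(\hat K,\mathcal P)=\sup_{H\in\mathcal P}\mathbb E\int\big|e_\alpha(\hat K(x,\cdot))-e_\alpha(K_H(x,\cdot))\big|\,d\mathbb P^X(x).$$

### 2.2 Sklar estimators

**Definition 2.1.** A *Sklar estimator* has the form
$$\hat K(x,(-\infty,y])=\hat\kappa\big(F_n(x),(0,G_n(y)]\big),$$
where $\hat\kappa$ is a Markov kernel from $\mathbb I^d$ to $(0,1]$ that depends on the sample only through the coordinatewise ranks. An *oracle Sklar estimator* has the form $\hat\kappa(F(x),(0,G(y)])$, where $\hat\kappa$ may be any measurable function of $(U_i,V_i)_{i\le n}$.

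Every Sklar estimator is an oracle Sklar estimator. Indeed, $F_n(x)$ is determined by $F(x)$ and the $U_i$, and $G_n^{-1}(v)=G^{-1}(V_{(\lceil nv\rceil)})$ almost surely.

**Remark 2.2.** Requiring $\hat\kappa$ to be the kernel of a copula would not change the class of Sklar estimators. Only the values $\hat\kappa(u,I_j^n)$ at finitely many grid points $u$ are used. Surround these points by disjoint cubes of total volume at most $1/n$. On the product of the cube around $u$ with $I_j^n$, use the density $n\hat\kappa(u,I_j^n)$. Outside the cubes, use the density depending only on $v$ that makes the last marginal uniform. This defines a copula, admittedly an artificial one, with the same plug-in estimator.

We will use four standard facts, in which $\epsilon\in(0,1]$.

* **(F1)** A subset of $\mathcal H_L^\beta$ with mutual uniform distances greater than $\epsilon$ has at most $\exp(C\epsilon^{-d/\beta})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1).
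* **(F2)** For every probability measure $Q$ on $\mathbb R$, the non-decreasing functions into $[-1,1]$ are covered by at most $\exp(C/\epsilon)$ brackets of $L^2(Q)$-width at most $\epsilon$, with an absolute constant $C$ (ibid., Theorem 2.7.5).
* **(F3)** The uniform distance $\Delta$ between the empirical distribution function of $n$ uniform variables and the identity satisfies $\mathbb E\Delta^2\le C/n$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.
* **(F4)** A sum of $\ell$ consecutive spacings of $n$ uniform variables exceeds $2\ell/n$ with probability at most $e^{-\ell/4}$. This is Chernoff's bound for $\mathbb P(\mathrm{Bin}(n,2\ell/n)<\ell)$.

## 3 Saturation of Sklar Estimators

We state the two lower bounds first and then prove them in several steps.

**Theorem 3.1.** *Let $d\in\mathbb N$, $\alpha\in(0,1)$ and $L>0$. For every $n\ge2$ and every oracle Sklar estimator $\hat K$,*
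$$R_\alpha\big(\hat K,\mathcal P^0_\alpha(\mathcal Q^2_L)\big)\ge\begin{cases}c\,n^{-2/5},& d=1\text{ and }\alpha=\frac12,\\ c\,n^{-1/3},&\text{otherwise.}\end{cases}$$
*If $\alpha\ne\frac12$, the bound already holds with $\mathcal Q_L^1$ in place of $\mathcal Q_L^2$.*

**Theorem 3.2.** *Let $d=1$, $\alpha=\frac12$, $\beta\in[1,2]$ and $L,C_1>0$. There are $c>0$ and $n_0$, depending on $\beta,L,C_1$, such that for $n\ge n_0$ every oracle Sklar estimator satisfies*
$$R_\alpha\big(\hat K,\mathcal P^0_\alpha(\mathcal H^\beta_L)\big)\le C_1n^{-\frac\beta{2\beta+1}}\quad\Longrightarrow\quad R_\alpha\big(\hat K,\mathcal P^0_\alpha(\{0\})\big)\ge c\,n^{-\frac\beta{2\beta+1}}.$$

For the rest of this section we fix $\hat K$ and write $R(\mathcal F)=R_\alpha(\hat K,\mathcal P_\alpha^0(\mathcal F))$ and $R_0=R(\{0\})$.

### 3.1 A family of copulas

Fix $q\in\{1,2\}$ with $q\le d$, an even integer $m\ge2$, and $0<\eta\le1/(4m)$. Put
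$$M=m^q,\qquad \delta=\tfrac12\min\big\{1/M,\sqrt{M/n}\big\}.$$
Cut $[-\eta,1+\eta]$ at $\frac1m,\dots,\frac{m-1}m$ into closed *strips* $\Sigma_1,\dots,\Sigma_m$. Let $s(w)$ be the index of a strip containing $w$. The *cell* of a vector $w$ is $\mathbf s(w)=(s(w_1),\dots,s(w_q))$.

For a cell $\mathbf k$ let $\bar{\mathbf k}=(m+1-k_j)_{j\le q}$, which differs from $\mathbf k$. Let $\Omega$ be the set of sign vectors $\omega$, indexed by the cells, with $\omega_{\bar{\mathbf k}}=-\omega_{\mathbf k}$.

Let $U$ be uniform on $\mathbb I^d$ and $W=(U_j+\eta\xi_j)_{j\le q}$, where the $\xi_j$ are independent of $U$ and of each other and uniform on $[-1,1]$. Then $\mathbf s(W)$ is uniform on the $M$ cells. Given $\omega\in\Omega$, draw one of four types independently, each with probability $\frac14$, and record the following:

1. the strip $k=s(W_1)$ and the position $w=W_1$;
2. the strip $k=s(W_q)$ and the position $w=W_q$;
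3. the cell $\mathbf k=\mathbf s(W)$;
4. a coin $\varepsilon\in\{-1,1\}$ with $\mathbb E(\varepsilon\mid U,W)=\delta\omega_{\mathbf s(W)}$.

We encode the record as a number. Place disjoint compact intervals, called *pieces*, in $[1,\infty)$ from left to right:

* translates of $\Sigma_1,\dots,\Sigma_m$ for type 1, followed by another such list for type 2;
* a unit interval for each cell;
* a unit interval for each value of the coin.

For types 1 and 2, take the point corresponding to $(k,w)$. For types 3 and 4, take an independent uniform point of the relevant piece. Finally, multiply by an independent sign that equals $-1$ with probability $\alpha$. Call the result $Z$.

Let $S$ be the union of the pieces and their reflections, which we also call pieces. Let $S_j$ be the union of the positive pieces of type $j$. We use $k,w,\mathbf k,\varepsilon$ as coordinate functions on these sets.

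Write $p_\omega(u,\cdot)$ for the law of $Z$ given $U=u$. It is atomless and continuous in $u$ in total variation. The distribution function $G_Z$ of $Z$ is continuous and strictly increasing on each piece. Hence the copula of $(U,Z)$ has a continuous Markov kernel. Moreover, $G_Z$ does not depend on $\omega$, because the coin is unconditionally fair.

Call $\phi:S\to\mathbb R$ *admissible* if it is continuous, non-decreasing, and strictly increasing on each piece. Then $Y=\phi(Z)$ has a continuous distribution function $G$, and
$$G(Y)=G_Z(Z)\ \text{almost surely},\qquad G^{-1}=\phi\circ G_Z^{-1}.$$
Let $\hat p(u,\cdot)$ be the image of $\hat\kappa(u,\cdot)$ under $G_Z^{-1}$. This is a statistic of the sample $(U_i,Z_i)$, and its definition involves neither $\omega$ nor $\phi$. **For every admissible $\phi$, the estimator computed from $(U_i,\phi(Z_i))$ is the image of the same kernel $\hat p$ under $\phi$.**

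Put $a(z)=\alpha$ for $z>0$ and $a(z)=1-\alpha$ for $z<0$. For a probability measure $p$ on $S$, define $dp^*=a\,dp/(pa)$. For the mean, $p^*=p$. In general, $p_\omega^*(u,\cdot)$ is symmetric about zero and gives mass $\frac18$ to each $S_j$.

For a random function $g$ on $\mathbb I^d$ write $\|g\|_\omega=\mathbb E_\omega\int|g(u)|\,du$. For a function $\psi$ on $S$, let $\|\psi\|_{BV}$ be the sum of $\sup|\psi|$ and its total variation.

**Lemma 3.3.** *Suppose that $t\mathcal F\subset\mathcal F$ for $|t|\le1$. If $\psi$ is continuous on $S$, $\|\psi\|_{BV}\le D/8$ and $p^*_\omega\psi\in D\mathcal F$, then*
$$\|\hat p^*\psi-p_\omega^*\psi\|_\omega\le5D\,R(\mathcal F).$$

*Proof.* By linearity we may take $D=1$. Define the odd function
$$h(z)=\operatorname{sgn}(z)\Big(\frac12+\operatorname{Var}\big(\psi;S\cap[-|z|,|z|]\big)+\frac{|z|}{4\max S}\Big),$$
where Var denotes total variation. The functions $\phi_\pm=h\pm\psi$ are admissible. They have the sign of $z$ and satisfy $\frac38\le|\phi_\pm|\le1$. Let $\phi$ be either of them. For every probability measure $p$ on $S$ and $|t|\le\frac38$,
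$$\int\rho_\alpha(\phi-t)\,dp=(pa)\,(p^*\phi-t). \tag{3.1}$$

By symmetry, $f:=p_\omega^*\phi=\pm p_\omega^*\psi$. Thus $f\in\mathcal F$ and $|f|\le\frac18$. By (3.1), $f$ is the expectile regression function of $(U,\phi(Z))$, so this distribution belongs to $\mathcal P^0_\alpha(\mathcal F)$.

Let $\hat e$ be the estimated expectile at $u$. If $|\hat e|\le\frac38$, then (3.1) gives $\hat e=\hat p^*\phi$. Otherwise $|\hat e-f|>\frac14$, while $|\hat p^*\phi-f|\le\frac98$. In both cases $|\hat p^*\phi-f|\le5|\hat e-f|$. The claim follows from $\psi=(\phi_+-\phi_-)/2$. $\square$

In particular,
$$p_\omega^*\psi=0\quad\Longrightarrow\quad\|\hat p^*\psi\|_\omega\le40\,\|\psi\|_{BV}R_0. \tag{3.2}$$
Let $\hat\nu_j(u,\cdot)$ be eight times the restriction of $\hat p^*(u,\cdot)$ to $S_j$. Its mass is at most $8$. Applying (3.2) to $8\cdot\mathbf 1_{S_j}-1$ gives
$$\|\hat\nu_j1-1\|_\omega\le CR_0. \tag{3.3}$$

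### 3.2 Locality produces variance

For $j\le q$, we measure the mass that the estimator puts on wrong strips by
$$\theta_j=\max_{\omega\in\Omega}\big\|\hat\nu_j(u,\{k\ne s(u_j)\})\big\|_\omega .$$

**Lemma 3.4.** *If $\theta_j\le\frac1{16}$ for all $j\le q$, then $R_0\ge c\,\delta$.*

*Proof.* We show that a small $R_0$ would allow us to recover $\omega$.

*Step 1: from strips to cells.* Fix $j\le q$. For $\sigma\in\{-1,1\}^m$, let $\psi_\sigma$ equal $8\sigma_{k_j}$ on $S_3$, $-8\sigma_k$ on $S_j$, and zero elsewhere. Then $p_\omega^*\psi_\sigma=0$ and $\|\psi_\sigma\|_{BV}\le CM$. Moreover,
$$\hat p^*\psi_\sigma(u)=\sum_{l=1}^m\sigma_lD_l(u),\qquad D_l(u)=\hat\nu_3(u,\{k_j=l\})-\hat\nu_j(u,\{k=l\}).$$
Multiply by $\sigma_{s(u_j)}$ and average over all $\sigma$. By (3.2), this gives $\|D_{s(u_j)}(u)\|_\omega\le CMR_0$. Combining this with (3.3) and summing over $j$, we obtain
$$\big\|\hat\nu_3(u,\{\mathbf k\ne\mathbf s(u)\})\big\|_\omega\le\sum_{j\le q}\theta_j+CMR_0\le\frac18+CMR_0. \tag{3.4}$$

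*Step 2: an estimator of $\omega$.* Let $\psi_\omega$ equal $8\varepsilon$ on $S_4$, $-8\delta\omega_{\mathbf k}$ on $S_3$, and zero elsewhere. Then $p^*_\omega\psi_\omega=0$, and $\|\psi_\omega\|_{BV}\le C$ because $M\delta\le1$. Define the statistic
$$\hat\omega(u)=\delta^{-1}\int\varepsilon\,d\hat\nu_4(u,\cdot).$$
Since $\hat\omega=\delta^{-1}\hat p^*\psi_\omega+\int\omega_{\mathbf k}\,d\hat\nu_3$, we have
$$|\hat\omega(u)-\omega_{\mathbf s(u)}|\le\delta^{-1}|\hat p^*\psi_\omega(u)|+2\hat\nu_3(u,\{\mathbf k\ne\mathbf s(u)\})+|\hat\nu_31(u)-1|.$$
By (3.2)–(3.4) and $M\le1/\delta$, every $\omega\in\Omega$ therefore satisfies
$$\|\hat\omega(u)-\omega_{\mathbf s(u)}\|_\omega\le\tfrac14+CR_0/\delta. \tag{3.5}$$

*Step 3: Assouad's argument.* Let $\omega'$ arise from $\omega$ by changing the signs at one pair $\mathbf k,\bar{\mathbf k}$. The two models differ only in the law of the coin, and only when the type is 4 and $\mathbf s(W)\in\{\mathbf k,\bar{\mathbf k}\}$. This event has probability $1/(2M)$. The Kullback–Leibler divergence between the two coins is
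$$\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2.$$
The divergence between the two sample laws is thus at most $3n\delta^2/(2M)\le\frac38$. By Pinsker's inequality, their total variation distance is less than $\frac12$. For $\mathbf k=\mathbf s(u)$ this yields
$$\mathbb E_\omega|\hat\omega(u)-\omega_{\mathbf k}|+\mathbb E_{\omega'}|\hat\omega(u)-\omega'_{\mathbf k}|\ge1.$$
Average over $\omega$ and integrate over $u$. The left side of (3.5) is then seen to be at least $\frac12$ for some $\omega$, which proves the lemma. $\square$

### 3.3 Accuracy forces locality

The set of $u$ for which $u_j$ lies within $1/(512m)$ of a multiple of $1/m$ has measure $1/256$. It contributes at most $1/32$ to $\theta_j$. Markov's inequality on its complement gives, for $r\in\{1,2\}$,
$$\theta_j\le\frac1{32}+(512m)^r\max_\omega\Big\|\int|w-u_j|^r\,d\hat\nu_j(u,\cdot)\Big\|_\omega. \tag{3.6}$$

*Proof of Theorem 3.1.* **The mean.** Take $q=\min\{d,2\}$ and let $m$ be the smallest even integer with $m\ge n^{1/(4+q)}$. Then $\delta\ge1/(2m^2)$. Put $R=R(\mathcal Q_L^2)$, so that $R\ge R_0$.

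For $j\le q$ and $r=0,1,2$, the function $8w^r\mathbf 1_{S_j}$ has $BV$-norm at most $C$. Its integral under $p_\omega^*(u,\cdot)$ is $1$, $u_j$ and $u_j^2+\eta^2/3$, respectively. Expanding the square and applying Lemma 3.3 three times gives
$$\Big\|\int(w-u_j)^2\,d\hat\nu_j(u,\cdot)\Big\|_\omega\le CR+\eta^2/3.$$
For sufficiently small $\eta$, inequality (3.6) yields $\theta_j\le\frac3{64}+Cm^2R$. Either $Cm^2R>\frac1{64}$, or Lemma 3.4 applies. In both cases $R\ge cm^{-2}$. This has order $n^{-2/5}$ for $d=1$ and $n^{-1/3}$ for $d\ge2$.

**Expectiles with $\alpha\ne\frac12$.** Here the kink of $\rho_\alpha$ controls a first absolute moment. Take $q=1$ and let $m$ be the smallest even integer with $m\ge n^{1/3}$. Then $\delta=1/(2m)$. Put
$$R=R(\mathcal Q_L^1),\qquad \chi=\frac{2\alpha-1}\alpha\ne0,\qquad t_0=6+\frac{\chi\eta}{32},$$
and take $\eta\le1/|\chi|$.

Choose an odd admissible function $h$ with $h=t_0+w$ on $S_1$ and $t_0+2\le h\le t_0+3$ on $S_2\cup S_3\cup S_4$. Let $\psi$ equal $8+8w$ on $S_2$, $20$ on $S_3\cup S_4$, and zero elsewhere. Then $\phi=h+\psi$ is admissible, $\|\phi\|_{BV}\le C$, and $p_\omega^*\phi(u)=u_1+6$.

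Put $t=t_0+u_1$. We have $\phi<t$ on the negative pieces and $\phi>t$ on $S_2\cup S_3\cup S_4$. On $S_1$,
$$\rho_\alpha(\phi-t)=\alpha\big[(\phi-t)+\chi(u_1-w)_+\big].$$
Hence every probability measure $p$ on $S$ satisfies
$$\int\rho_\alpha(\phi-t)\,dp=(pa)\Big[p^*\phi-t+\chi\int_{S_1}(u_1-w)_+\,dp^*\Big]. \tag{3.7}$$
For $p=p_\omega(u,\cdot)$, the last integral equals $\frac18\cdot\frac\eta4$, so the bracket vanishes. The expectile regression function of $(U,\phi(Z))$ is therefore the affine function $t_0+u_1$. After dividing $\phi$ by a constant, this distribution lies in $\mathcal P_\alpha^0(\mathcal Q_L^1)$.

By (2.1) and $\hat pa\ge\underline\alpha$, the bracket in (3.7) for $p=\hat p(u,\cdot)$ has $\|\cdot\|_\omega$-norm at most $CR$. Lemma 3.3 also gives $\|\hat p^*\phi-p_\omega^*\phi\|_\omega\le CR$. Subtracting the two brackets and dividing by $\chi$, we get
$$\Big\|\int(u_1-w)_+\,d\hat\nu_1(u,\cdot)\Big\|_\omega\le CR+\eta/4.$$
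Lemma 3.3, applied to $8\cdot\mathbf 1_{S_1}$ and $8w\mathbf 1_{S_1}$, further yields $\|\int(w-u_1)\,d\hat\nu_1\|_\omega\le CR$.

Now use $|w-u_1|=(w-u_1)+2(u_1-w)_+$ in (3.6). For small $\eta$, we obtain $\theta_1\le\frac3{64}+CmR$. As before, Lemma 3.4 implies $R\ge c/m\ge cn^{-1/3}$. $\square$

*Proof of Theorem 3.2.* Take $q=1$ and put $R=R(\mathcal H_L^\beta)$. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ with support in $(0,1)$ and integral at least $63/64$. Let $\zeta_l(w)=\zeta(mw-l+1)$. For $\sigma\in\{-1,1\}^m$ define
$$\psi_\sigma=8\cdot\mathbf 1_{S_1}\sum_l\sigma_l\zeta_l(w).$$
Its $BV$-norm is at most $Cm\le Cm^\beta$. Convolution does not increase Hölder norms, so
$$p_\omega^*\psi_\sigma(u)=\sum_l\sigma_l\,\mathbb E\zeta_l(u+\eta\xi_1)$$
belongs to $Cm^\beta\mathcal H_L^\beta$. Apply Lemma 3.3, multiply by $\sigma_{s(u)}$ and average over $\sigma$. This gives
$$\Big\|\int\zeta_{s(u)}\,d\hat\nu_1(u,\cdot)-\mathbb E\zeta_{s(u)}(u+\eta\xi_1)\Big\|_\omega\le Cm^\beta R.$$
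For small $\eta$, the second term has integral at least $31/32$ over $u$. Since $\zeta_{s(u)}\le\mathbf 1_{\{k=s(u)\}}$, inequality (3.3) gives $\theta_1\le\frac1{32}+Cm^\beta R$.

For large $n$, choose an even $m$ between $\frac12c_1n^{1/(2\beta+1)}$ and $c_1n^{1/(2\beta+1)}$. If $c_1\le1$ is sufficiently small, the hypothesis of the theorem implies $\theta_1\le\frac1{16}$. As $m\le n^{1/3}$, Lemma 3.4 yields
$$R_0\ge c\sqrt{m/n}\ge cn^{-\beta/(2\beta+1)}.\qquad\square$$

**Remark 3.5.** On $\mathcal P_\alpha^0$, every estimator $\sum_iw_i(x)\delta_{Y_i}$ whose probability weights depend only on the covariates and the ranks of the responses is an oracle Sklar estimator. Both theorems therefore also cover nearest neighbour estimators, non-negative kernel estimators, and forests that split on response ranks. By contrast, least squares estimates a quadratic mean regression function at the rate $n^{-1/2}$ on this class.

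## 4 An Adaptive Sklar Estimator

The barrier $n^{-1/3}$ can be reached in every dimension, without knowledge of the smoothness or the expectile level.

**Theorem 4.1.** *There are Sklar estimators $\hat K_n$, depending only on $n$ and $d$, such that for all $\alpha\in(0,1)$ and $\beta,L>0$,*
$$R_\alpha\big(\hat K_n,\mathcal P_\alpha(\mathcal H_L^\beta)\big)\le C\big(n^{-\frac\beta{2\beta+d}}+n^{-1/3}\big).$$

The estimator tries to satisfy many conditional moment restrictions at once. The first lemma shows that false restrictions do not interfere with true ones. Its proof is a version of the defensive forecasting argument cited in the introduction.

**Lemma 4.2.** *Let $(I_t,J_t)_{t\le T}$ be independent copies of a pair $(I,J)$ with values in a product of two finite sets. Let $\mu$ be the law of $I$ and $P$ the conditional law of $J$ given $I$. Consider countably many functions $g(i,j)\in[-1,1]$ with weights $\pi(g)>0$ of total mass at most one. There is an estimated Markov kernel $\hat P$, constructed without knowledge of $\mu$ and $P$, such that every $g$ satisfies*
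$$\mathbb E\|(\hat Pg)_+\|^2_{L^2(\mu)}\le4\|Pg\|^2_{L^2(\mu)}+\frac{32}T\log\frac1{\pi(g)}.$$
*Here $Pg(i)=\sum_jP(i,j)g(i,j)$.*

*Proof.* Start with $w_1=\pi$. At step $t$, for each $i$, let $P_t(i,\cdot)$ minimize the differentiable convex function
$$p\mapsto\sum_gw_t(g)\Big(\sum_jp(j)g(i,j)\Big)_+^2$$
over all probability vectors. Then put
$$z_t(g)=\big(P_tg(I_t)\big)_+,\qquad a_t(g)=z_t(g)\big(z_t(g)-g(I_t,J_t)\big),\qquad w_{t+1}(g)=w_t(g)\Big(1+\frac{a_t(g)}8\Big).$$
We have $|a_t|\le2z_t\le2$, so the weights stay positive.

At the minimizer $P_t(I_t,\cdot)$, the derivative in the direction of the point mass at $J_t$ is non-negative. This says that $\sum_gw_t(g)a_t(g)\le0$. The total weight therefore never increases, and $w_{T+1}(g)\le1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac14$, we obtain
$$\log\frac1{\pi(g)}\ge\sum_t\Big(\frac{z_t(g)^2}{16}-\frac{z_t(g)\,g(I_t,J_t)}8\Big).$$
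The kernel $P_t$ depends only on earlier observations. Hence
$$\mathbb E[z_tg(I_t,J_t)]=\mathbb E[z_tPg(I_t)]\le\tfrac14\mathbb Ez_t^2+\|Pg\|_{L^2(\mu)}^2,\qquad\mathbb Ez_t^2=\mathbb E\|(P_tg)_+\|_{L^2(\mu)}^2.$$
Take expectations and rearrange. By convexity, $\hat P=T^{-1}\sum_tP_t$ satisfies the claim. $\square$

The second lemma collects nets of all Hölder classes in one weighted list.

**Lemma 4.3.** *There is a countable list $\mathcal D$ of functions on $\mathbb I^d$, with positive weights $\pi$ of total mass at most one, that has the following property. For all $\beta,L>0$, $f\in\mathcal H_L^\beta$ and $\epsilon\in(0,1]$, some $\tilde f\in\mathcal D$ satisfies $\|f-\tilde f\|_\infty\le\epsilon$ and $\log(1/\pi(\tilde f))\le C\epsilon^{-d/\beta}$.*

*Proof.* Fix $k\in\mathbb N_0$ and $L,j,b\in\mathbb N$. Consider those classes $\mathcal H_L^\beta$ with $\beta\in(k,k+1]$ in which every $2^{-j}$-separated set has at most $e^b$ elements. These classes are nested, so their union has the same property. A maximal separated subset of the union is a $2^{-j}$-net. Add its elements to $\mathcal D$, each with weight $2^{-k-1-L-j-b}e^{-b}$. The weights sum to at most one. By (F1), a given class $\mathcal H_L^\beta$ is covered at accuracy $2^{-j}$ for some $b\le C2^{jd/\beta}$. $\square$

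*Proof of Theorem 4.1.* It suffices to consider large $n$.

*Construction.* Put $\ell=\lceil\log^2n\rceil$ and $B=\lfloor n/(2\ell)\rfloor$. Call the first $\ell B$ observations the pilot sample. On each of the $d+1$ axes, cut at the pilot order statistics of ranks $\ell,2\ell,\dots,(B-1)\ell$, using intervals closed on the left. This assigns an index $I(x)\in\{1,\dots,B\}^d$ to each covariate value and an index $J(y)\in\{1,\dots,B\}$ to each response value. Let $\phi(k)$ be the pilot response of rank $k\ell$.

By (F2), we can fix at most $\exp(Cn^{1/3})$ brackets $[\psi^-,\psi^+]$, with values in $[-1,1]$, that cover all non-decreasing functions $\{1,\dots,B\}\to[-1,1]$ and satisfy
$$B^{-1}\sum_k\big(\psi^+(k)-\psi^-(k)\big)^2\le n^{-2/3}.$$
For each bracket, each $\alpha'\in\{\frac1n,\dots,1\}$ and each $\tilde f\in\mathcal D$, define
$$g^\pm(i,k)=\pm\tfrac12\rho_{\alpha'}\big(\psi^\pm(k)-\bar f(i)\big),$$
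where $\bar f(i)$ is $\tilde f(i/B)$ truncated to $[-1,1]$. Give these functions the weight $\pi(\tilde f)$ divided by $2n$ times the number of brackets.

Conditionally on the pilot sample, apply Lemma 4.2 to the indices of the remaining $T\ge n/2$ observations. Set
$$\hat K_n(x,\cdot)=\sum_k\hat P(I(x),k)\,\delta_{\phi(k)}.$$
The matrix $\hat P$ depends only on the ranks, $I(x)$ is determined by the ranks and $F_n(x)$, and $\phi(k)$ is the value of $G_n^{-1}$ at a normalized rank. So $\hat K_n$ is a Sklar estimator.

*Approximation.* Let $\mathcal E$ be the event that every interval on every axis has marginal probability at most $4/B$. By (F4), $\mathbb P(\mathcal E^c)\le C/n$. The loss is bounded by $2$, so we may fix a pilot sample in $\mathcal E$. Below, $\|\cdot\|_2$ refers to a new observation $(X,Y)$ with indices $(I,J)$.

Within $[-1,1]$, the response intervals have total length $2$. Therefore $\|Y-\phi(J)\|_2^2\le16/B$. For a bracket containing $\phi$, it follows that
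$$\|\psi^\pm(J)-Y\|_2\le Cn^{-1/3}. \tag{4.1}$$

Let $f\in\mathcal H_L^\beta$ represent the expectile regression function, and put $r_n=n^{-\beta/(2\beta+d)}$. Let $\Phi:\mathbb I^d\to\mathbb I^d$ be the coordinatewise piecewise linear map that fixes $0$ and $1$ and sends $k/B$ to the $k$-th cut point on the scale of $U$. On $\mathcal E$, this map is $4$-Lipschitz and $|\Phi(I/B)-U|_\infty\le4/B$. Put $\Delta=\sup_u|\Phi(u)-u|_\infty$. By (F3), $\mathbb E\Delta^2\le C/n$.

If $\beta\le1$, then $f\circ\Phi\in\mathcal H^\beta_{4L}$, and we take $\tilde f$ within $r_n$ of $f\circ\Phi$. If $\beta>1$, then $f$ is Lipschitz, and we take $\tilde f$ within $r_n$ of $f$. In both cases, Lemma 4.3 and $|f(U)|\le1$ give
$$|\bar f(I)-f(U)|\le C(r_n+\Delta),\qquad\frac1T\log\frac1{\pi(g^\pm)}\le C(r_n^2+n^{-2/3}). \tag{4.2}$$

*Conclusion.* Choose $\alpha'$ within $1/n$ of $\alpha$. We have $\mathbb E(\rho_\alpha(Y-f(U))\mid I)=0$, and $\rho_\alpha$ is $1$-Lipschitz. Thus (4.1) and (4.2) imply
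$$\|Pg^\pm\|_2\le C(r_n+n^{-1/3}+\Delta).$$
By Lemma 4.2, the same bound holds for the conditional expectation of $\|(\hat Pg^\pm)_+\|_2$.

Finally, $\psi^-\le\phi\le\psi^+$ and $\rho_\alpha$ is increasing. Hence (2.1) gives
$$\underline\alpha\,\big|e_\alpha(\hat K_n(X,\cdot))-\bar f(I)\big|\le2\big(\hat Pg^+(I)\big)_++2\big(\hat Pg^-(I)\big)_++4/n.$$
Combine this with (4.2) and average over the pilot sample. $\square$

## 5 Consequences to Nonparametric Regression

Put $\beta^*=2$ if $d=1$ and $\alpha=\frac12$, and $\beta^*=d$ in all other cases.

**Theorem 5.1.** *Let $d\in\mathbb N$, $\alpha\in(0,1)$ and $\beta,L>0$. Let $\mathcal P$ be either $\mathcal P_\alpha(\mathcal H_L^\beta)$ or $\mathcal P^0_\alpha(\mathcal H_L^\beta)$. Then, with the infimum taken over all Sklar estimators,*
$$\inf_{\hat K}R_\alpha(\hat K,\mathcal P)\asymp n^{-\frac{b}{2b+d}},\qquad b=\min\{\beta,\beta^*\}.$$
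*Moreover, fix $\bar\beta>0$. There is one sequence of Sklar estimators whose risk over these classes is $O(n^{-\beta/(2\beta+d)})$ for every $\beta\in(0,\bar\beta]$ if, and only if, $\bar\beta\le d$.*

We first analyse two explicit bivariate estimators. The second supplies the one upper bound that is still missing.

### 5.1 Checkerboard and Bernstein estimators

Let $d=1$, let $E_n$ be the bilinearly interpolated empirical copula, and let $\mu_{E_n}$ be its measure. Write $Y_{[i]}$ for the response belonging to the $i$-th smallest covariate. In both proofs, $X$ is a new observation, $U=F(X)$ and $\hat u=F_n(X)$.

The $N$-checkerboard approximation of $E_n$ spreads the mass of each square $I_k^N\times I_l^N$ uniformly over that square. Its Sklar estimator is the one of Schärer and Trutschnig (2026).

**Proposition 5.2.** *Let $d=1$, $\alpha\in(0,1)$, $\beta\le1$ and $2\le N\le n/\log^2n$. The checkerboard estimator has risk at most $C(N^{-\beta}+\sqrt{N/n})$ over $\mathcal P_\alpha(\mathcal H_L^\beta)$.*

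*Proof.* Let $D$ be the largest sum of at most $\lceil n/N\rceil+2$ consecutive spacings of the $U_i$. By (F4), $\mathbb ED\le C/N$.

Suppose that $\hat u\in I_k^N$, and put $w_i=N\lambda(I_k^N\cap I_i^n)$. Then $w_i\le N/n$, and $w_i>0$ implies $|U_{(i)}-U|\le D$. The image of $N\mu_{E_n}(I_k^N\times\cdot)$ under $G_n^{-1}$ is $\sum_iw_i\delta_{Y_{[i]}}$.

The checkerboard kernel differs from $N\mu_{E_n}(I_k^N\times\cdot)$ only by moving mass within the intervals $I_l^N$. This changes the integral of a $1$-Lipschitz function of the response by at most
$$d_k=\sum_lN\mu_{E_n}(I_k^N\times I_l^N)\,\operatorname{osc}(G_n^{-1};I_l^N),$$
where osc denotes oscillation. We have $\sum_kd_k\le2$. Given the sample, each event $\{\hat u\in I_k^N\}$ has probability at most $D$. By (2.1), $\underline\alpha$ times the expected error is therefore at most
$$2\,\mathbb ED+L\,\mathbb ED^\beta+\mathbb E\Big|\sum_iw_i\,\rho_\alpha\big(Y_{[i]}-f(U_{(i)})\big)\Big|.$$
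Given all covariates, the variables $\rho_\alpha(Y_{[i]}-f(U_{(i)}))$ are independent, centred and bounded by $2$. So the last term is at most $2\sqrt{N/n}$. $\square$

To use smoothness beyond one for the mean, we apply Bernstein smoothing in the covariate only. With $p_{N,k}(u)=\binom Nku^k(1-u)^{N-k}$, consider the copula
$$\hat A(u,v)=\sum_{k=0}^NE_n(k/N,v)\,p_{N,k}(u)$$
and its continuous Markov kernel $\partial_u\hat A$.

**Proposition 5.3.** *Let $d=1$, $\alpha=\frac12$, $\beta\in(1,2]$ and $2\le N\le n$. The Sklar estimator based on $\hat A$ has risk at most $C(N^{-\beta/2}+N^{1/4}n^{-1/2})$ over $\mathcal P_\alpha(\mathcal H_L^\beta)$.*

*Proof.* Let $\Theta_u$ be $1/N$ times the sum of a $\mathrm{Bin}(N-1,u)$ variable and an independent uniform variable on $\mathbb I$. Differentiating $\hat A$ shows that the estimated mean is
$$\sum_iw_i(\hat u)Y_{[i]},\qquad w_i(u)=\mathbb P(\Theta_u\in I_i^n).$$

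We first bound the stochastic error. The usual bound for binomial probabilities gives
$$\max_iw_i(u)\le\frac Nn\min\Big\{1,\frac C{\sqrt{Nu(1-u)}}\Big\}.$$
Since $n\hat u$ is uniform on $\{0,\dots,n\}$, conditioning on all covariates yields
$$\mathbb E\Big(\sum_iw_i(\hat u)\big(Y_{[i]}-f(U_{(i)})\big)\Big)^2\le4\,\mathbb E\max_iw_i(\hat u)\le C\sqrt N/n.$$

For the bias, note that $|\mathbb E\Theta_u-u|\le1/N$ and $\mathbb E(\Theta_u-u)^2\le1/N$. Taylor's formula gives $|\mathbb Ef(\Theta_u)-f(u)|\le2LN^{-\beta/2}$. With $\Delta$ from (F3), we have $|U_{(i)}-i/n|\le\Delta$ and $|U-\hat u|\le\Delta$. Consequently
$$\Big|\sum_iw_i(\hat u)f(U_{(i)})-f(U)\Big|\le2L\Delta+L/n+2LN^{-\beta/2}.$$
Taking expectations completes the proof. $\square$

### 5.2 Minimax rates and adaptation

*Proof of Theorem 5.1.* **Upper bound.** If $\beta^*=d$, apply Theorem 4.1. The same theorem covers the mean for $d=1$ and $\beta\le1$. In the remaining case, use $\mathcal H^\beta_L\subset\mathcal H^b_L$ and Proposition 5.3 with $N=\lceil n^{2/(2b+1)}\rceil$.

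**Lower bound.** For $\beta\ge\beta^*$, apply Theorem 3.1 and $\mathcal Q^2_{cL}\subset\mathcal H_L^\beta$.

For $\beta<\beta^*$, we check that the classical bound, valid for all estimators, holds on $\mathcal P_\alpha^0$. Let $f$ be continuous with $|f|\le\frac14$. Given $X=u$, let $Y$ be uniform on $[\frac12,1]$ with probability $p(u)$ and uniform on $[-1,-\frac12]$ otherwise, where
$$\alpha\,p\,(\tfrac34-f)=(1-\alpha)(1-p)(\tfrac34+f).$$
The expectile regression function is then $f$. The probability $p$ is a Lipschitz function of $f$ and stays away from $0$ and $1$. Hence the Kullback–Leibler divergence between the sample laws for $f$ and $f'$ is at most $Cn\int(f-f')^2$. Assouad's lemma (Tsybakov, 2009, Section 2.7), applied to $m^d$ disjoint smooth bumps of height $cm^{-\beta}$ with $m=\lceil n^{1/(2\beta+d)}\rceil$, gives the bound $cn^{-\beta/(2\beta+d)}$.

**Adaptation.** Theorem 4.1 settles the case $\bar\beta\le d$. Let $\bar\beta>d$. If $\beta^*=d$, Stone's rate at $\bar\beta$ is excluded by the first assertion.

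For the mean with $d=1$, an estimator with Stone's rate at $\beta=1$ has risk at least $cn^{-1/3}$ over $\mathcal P^0_\alpha(\{0\})$, by Theorem 3.2. Since $0\in\mathcal H_L^{\bar\beta}$, it cannot also have Stone's rate at $\bar\beta$. $\square$

**Remark 5.4.** For one covariate, the checkerboard estimator with $N=\lfloor n^{1/(2\min\{\beta,1\}+1)}\rfloor$ is rate-optimal among all Sklar estimators if $\beta\le1$ or $\alpha\ne\frac12$. For the mean with $\beta>1$, the estimator of Proposition 5.3 is rate-optimal. For $d\ge3$ and $\beta>2$, the estimator of Theorem 4.1 is faster than the usual rate $n^{-2/(4+d)}$ of non-negative kernel smoothers, although its weights are also non-negative.

**Remark 5.5.** The lower bounds are worst-case statements, and the distributions used to prove them depend on $n$. They do not exclude faster rates under quantitative smoothness assumptions on the copula. The estimator of Theorem 4.1 establishes attainability and is not computationally efficient. Quantile regression and unbounded responses are not treated here.
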